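# Between the Star and the Mesh: Optimal Round Complexity via Local Consensus and Global Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—In semi-decentralized learning, $I$ devices communicate over a device-to-device (D2D) graph while a server contacts at most $k$ of them per round. Optimal methods are known when only one kind of link is present. We determine the round complexity when both are present, for smooth strongly convex losses with condition number $\kappa\ge I$. It is $\lambda_k\sqrt\kappa\ln(1/\varepsilon)$, where $\lambda_k$ is the value of an explicit clustering problem on the graph. The formula is tight up to constants on planar graphs and graphs of bounded doubling dimension, and up to $O(\sqrt{\log I})$ on every graph. The upper bound comes from an accelerated method in which one device reports for each cluster. The lower bound covers randomized algorithms with unrestricted messages and free server broadcasts. On any connected graph, $I^{1/3}$ contacts per round suffice to match centralized accelerated gradient descent, and on a path this order is necessary.

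## I. Introduction

Edge networks offer two ways to move information during training. D2D links all operate in parallel, but a message advances only one hop per round. A server reaches any device at once, but it can attend to only a few devices at a time.

Lin et al. [1] combined the two through a simple observation: after a cluster of devices has formed a consensus over its D2D links, one member can report for all of them. They proved an $O(1/t)$ rate for a stochastic gradient method built on this idea, with the clusters given in advance. They did not consider the complexity of the architecture itself: *given a D2D graph and a server with $k$ contacts per round, how many rounds does the best algorithm need?* To our knowledge, this question has been open even when the graph is a path.

We answer it using the observation of [1], with the two timescales exchanged. Cluster consensus runs slowly in the background and supplies exact gradients at old points. The server corrects them at every iteration by sampling a few devices. We then prove a converse: any fast algorithm implies that the graph has a good clustering.

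**Related Work:** Without a server, accelerated gossip is optimal in the worst case over graphs with a given spectral gap [2], [3]. Without D2D links, the task is finite-sum optimization. For $\kappa\ge I$ it needs on the order of $\sqrt{I\kappa}\ln(1/\varepsilon)$ component accesses [4], [5], which can be grouped into batches of size up to $\sqrt I$ [6].

Work on the combined architecture has analyzed particular methods [1], [7], [8] and cluster formation rules [9]; see [10] for a survey. Rodio et al. [8] compare, for a stochastic gradient method, a server that replies only to the sampled devices with one that broadcasts. We make this comparison for the best possible algorithms. Networks with local and global links are also studied in distributed computing, for information dissemination and shortest paths [11].

Our proofs use several earlier ideas:

- Pulling the query point toward a stored point comes from Katyusha [6], and separate query points for separate components appear in [4], [12].
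- Visiting components at square-root frequencies appears in [13].
- Splitting a chain function between two parties is due to [14], and [2] places those parties far apart.
- Hiding the chain by flattening and random rotation follows [5].

**Summary of Contributions:** We develop *cluster-anchored sampling with acceleration* (`CASA`), in which each cluster has its own timescale (Sec. II). Its rate has no loss in the number of timescales. We prove a matching lower bound through a duality between clusterings and packings of separated sets (Sec. III). We then evaluate the complexity on specific graphs (Sec. IV). On a path with $k=1$, it improves the best previous bound we know from $\sqrt{I\kappa}\ln(1/\varepsilon)$ to the optimal $I^{1/4}\sqrt\kappa\ln(1/\varepsilon)$.

## II. System Model and Learning Procedure

### A. Hybrid Network Model

The devices $\mathcal I=\{1,\dots,I\}$, $I\ge2$, are the vertices of an undirected graph $G$, which may be disconnected. All distances and diameters are measured in hops of $G$. For $A\subseteq\mathcal I$, let $\pi(A)=|A|/I$, and let $B(A,t)$ be the set of devices within distance $t$ of $A$.

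Fix an integer $1\le k\le I$. A round has two phases.

1. Every device computes locally.
2. Every device sends a message to each neighbor. At the same time, at most $k$ *contacted* devices upload to the server, which then replies.

Following [8], the mode is *sampled-to-sampled* (S2S) if only the contacted devices receive replies, and *sampled-to-all* (S2A) if every device does. Messages may have any size and content.

**Definition 1 (Cost of a Clustering).** A clustering is a partition $\mathcal S_1,\dots,\mathcal S_N$ of $\mathcal I$ into sets of finite diameter. Let $\varrho_c=\pi(\mathcal S_c)$, and let $\Gamma_c$ be the diameter of $\mathcal S_c$. Define

$$\Lambda=\max_c\Gamma_c\sqrt{\varrho_c},\qquad \Psi=\sum_{c=1}^N\sqrt{\varrho_c},\qquad \lambda_k(G)=\min_{\text{clusterings}}\Big(1+\Lambda+\frac\Psi k\Big).$$

The quantity $\Lambda$ will measure D2D delay, and $\Psi$ will measure server load. Note that $1\le\Psi\le\sqrt N$.

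**Definition 2 (Decomposability).** For $\alpha\ge1$, the graph is $\alpha$-decomposable if the following holds for every $X\subseteq\mathcal I$ and $r>0$. There are subsets of $X$, called cells, that have diameter at most $\alpha r$, are pairwise more than $r$ apart, and together contain at least half of $X$.

**Fact 1.** Every graph is $(2\log_2I)$-decomposable. One can take $\alpha=O(1)$ if the graph excludes a fixed minor, or if its components have bounded doubling dimension (see Appendix A).

### B. Learning Task

Device $i$ holds a loss $F_i:\mathbb R^M\to\mathbb R$. The goal is to minimize $F=\frac1I\sum_iF_i$, with minimizer $w^*$ and minimum value $F^*$.

**Assumption 1.** Each $F_i$ is $\beta$-smooth and $\mu$-strongly convex, and $\kappa=\beta/\mu\ge6$.

An algorithm may be randomized and knows $G$, $\mu$ and $\beta$. It learns about $F_i$ only through value and gradient queries made by device $i$. It must work in every dimension $M$, with a number of queries bounded by some polynomial in $M$.

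The algorithm has *budget* $(R,U)$ if, in every dimension, it uses at most $R$ rounds and $U$ contacts in total. It is *$\varepsilon$-accurate* if the server's output $\hat w$ satisfies

$$\mathbb E[F(\hat w)-F^*]\le\varepsilon\,(F(0)-F^*)$$

for all losses obeying Assumption 1. Throughout, $0<\varepsilon\le1/200$ and

$$T=\sqrt\kappa\,\ln(1/\varepsilon),$$

which is the order of the iteration count of centralized accelerated gradient descent.

### C. `CASA`: Cluster-Anchored Sampling with Acceleration

Fix a clustering, and let $c(i)$ be the cluster of device $i$. The cluster loss $H_c=\frac1I\sum_{i\in\mathcal S_c}F_i$ is $\varrho_c\beta$-smooth, and $F=\sum_cH_c$.

`CASA` runs in stages of $\tau$ iterations, where $\tau$ is the power of two in $[6\sqrt\kappa,12\sqrt\kappa)$. Cluster $c$ divides a stage into *epochs* of

$$m_c=\min\big\{\tau/2,\ 2^{\lceil\log_2(1/\sqrt{\varrho_c})\rceil}\big\}$$

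iterations. The remaining parameters are

$$h_c=\frac{\tau}{4m_c},\quad W_t=\frac\tau2+t,\quad \eta=\frac{\tau}{16\beta},\quad b=\lceil\Psi\rceil,\quad p_i=\frac1{I\Psi\sqrt{\varrho_{c(i)}}}.$$

The $p_i$ sum to one. The server stores all iterates.

**Algorithm 1: One stage of `CASA`, started at $w$**

Set $z_0=w$ and $y_{c,0}=w$ for every $c$. For $t=1,\dots,\tau$:

1. For each $c$, let $e=\lceil t/m_c\rceil$. If $e\le2$, set the *anchor* $u_{c,t}=w$. Otherwise, let $u_{c,t}$ be the average of $y_{c,s-1}$ over the iterations $s$ of epoch $e-2$.
2. For each $c$, set $x_{c,t}=\big(z_{t-1}+(W_{t-1}-h_c)y_{c,t-1}+h_cu_{c,t}\big)/W_t$.
3. Draw $i_1,\dots,i_b$ independently from $p$, and form
$$g_t=\sum_c\nabla H_c(u_{c,t})+\frac1b\sum_{l=1}^b\frac{\nabla F_{i_l}(x_{c(i_l),t})-\nabla F_{i_l}(u_{c(i_l),t})}{I\,p_{i_l}}.$$
4. Set $z_t=z_{t-1}-\eta g_t$ and $y_{c,t}=x_{c,t}+(z_t-z_{t-1})/W_t$.

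Return $w^+=\big(\tau w+\sum_{t=1}^\tau z_t\big)/(2\tau)$.

The full method starts at $0$ and runs $\lceil4\ln(1/\varepsilon)\rceil$ stages. It uses two kinds of communication.

**Local consensus:** To obtain $\nabla H_c(u)$, the server sends $u$ to one member of $\mathcal S_c$. That device distributes $u$ along a shortest-path tree of $G$, collects the sum of the cluster's gradients, and uploads it. This costs two contacts and $2\Gamma_c$ D2D rounds. After the start of a stage, each new anchor is known a full epoch before it is used, so this work overlaps with the iterations.

**Global sampling:** Each sampled device receives two points and returns one gradient difference. This also costs two contacts.

**Lemma 1.** In S2S mode, a stage can be executed with $O(\Psi\tau+N)$ contacts in

$$O\big((1+\Lambda+\Psi/k)\tau+\max_c\Gamma_c+N/k\big)$$

rounds (see Appendix F).

## III. Complexity Analysis

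### A. Bounding the Progress of a Single Cluster

Different clusters are queried at different points. Our first result shows that they all make progress at the same output $w^+$. Define

$$V_{c,t}=H_c(u_{c,t})-H_c(x_{c,t})-\langle\nabla H_c(x_{c,t}),u_{c,t}-x_{c,t}\rangle\ge0.$$

**Proposition 1.** For every cluster and every outcome of the sampling,

$$2\tau H_c(w^+)\le\tau H_c(w)+\tau H_c(w^*)+\sum_{t=1}^\tau\Big[\langle\nabla H_c(x_{c,t}),z_t-w^*\rangle+\frac{\varrho_c\beta}{\tau}\|z_t-z_{t-1}\|^2-h_cV_{c,t}\Big].$$

*Sketch of Proof:* Each iteration withholds weight $h_c$ from $y_{c,t-1}$ and returns it two epochs later through the anchor. The smoothness inequalities therefore telescope. The remaining points have barycenter $w^+$ for every value of $m_c$, so Jensen's inequality applies (see Appendix B). ∎

### B. Convergence of `CASA`

**Theorem 1.** For any clustering, `CASA` is $\varepsilon$-accurate in S2S mode with

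$$R=O\Big(\big(1+\Lambda+\tfrac\Psi k\big)T+\big(\max_c\Gamma_c+\tfrac Nk\big)\ln\tfrac1\varepsilon\Big),\qquad U=O\big(\Psi T+N\ln\tfrac1\varepsilon\big).$$

If $\kappa\ge1/\min_c\varrho_c$, and in particular if $\kappa\ge I$, then $R=O((1+\Lambda+\Psi/k)T)$ and $U=O(\Psi T)$. All constants are absolute.

*Sketch of Proof:* The variance of $g_t$ is at most $2\beta\sum_c\sqrt{\varrho_c}\,V_{c,t}$. The negative terms in Proposition 1 cancel it cluster by cluster. Each stage then multiplies the expected gap by at most $3/4$ (see Appendix C). ∎

The proof uses only that each $F_i$ is convex and smooth and that $F$ is strongly convex. It places no bound on data heterogeneity.

**Remark 1.** `CASA` needs only short messages. Clusters with equal $m_c$ have identical iterates, and the server uses only the sum of their gradients. They can therefore share one shortest-path forest rooted at their reporting devices. A link then carries one vector per round for each distinct value of $m_c$. This is $O(\log I)$ vectors in general, and one vector for clusters of equal size.

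### C. Limits on Arbitrary Algorithms

A *schedule* lists the devices contacted in each round. The next definition counts how often a schedule lets information alternate between two sets of devices.

**Definition 3 (Level).** Fix a schedule and disjoint sets $A,A'$. The server and all devices start at level $0$. In a computation phase, a device in $A$ at an even level, or in $A'$ at an odd level, gains one level. In a communication phase, run in S2A mode, each recipient takes the maximum of its own level and those of its senders. Let $\ell(A,A')$ be the server's final level.

**Proposition 2.** Let $(A_a,A'_a)$ be finitely many pairs with $A_a\cap A'_a=\emptyset$ and $1\le|A_a|\le|A'_a|$. Suppose an $\varepsilon$-accurate S2A algorithm has budget $(R,U)$. Then some schedule within this budget satisfies

$$\sum_a\ell(A_a,A'_a)\ge\frac T{12}\sum_a\sqrt{\pi(A_a)}.$$

*Sketch of Proof:* Each pair receives a chain function whose links alternate between its two sets. The chains lie in orthogonal random subspaces. Chain $a$ has condition number of order $1+\kappa\pi(A_a)$, and the server learns at most $\ell(A_a,A'_a)$ of its directions (see Appendix D). ∎

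Information leaves $B(A,t)$ from $A$ either through more than $t$ D2D hops or through an upload from inside $B(A,t)$. Sets with disjoint neighborhoods cannot share such uploads. We therefore seek many sets of this kind, and the next lemma finds them whenever no good clustering exists.

**Lemma 2.** Let $G$ be $\alpha$-decomposable and let $L>0$. There are a clustering and a family $\mathcal A$ of nonempty sets such that the neighborhoods $B(A,L/\sqrt{\pi(A)})$, $A\in\mathcal A$, are pairwise disjoint and

$$\Lambda\le64\alpha L,\qquad\Psi\le4+284\sum_{A\in\mathcal A}\sqrt{\pi(A)}.$$

The proof is in Appendix G.

**Theorem 2.** Let $G$ be $\alpha$-decomposable. If an $\varepsilon$-accurate S2A algorithm has budget $(R,U)$, then $R\ge T/21$, and $G$ has a clustering with

$$\Lambda\le C\alpha\,\frac RT,\qquad\Psi\le C\Big(1+\frac UT\Big),$$

where $C$ is an absolute constant.

*Sketch of Proof:* Apply Lemma 2 with $L=48R/T$, and pair each set with the complement of its neighborhood. D2D travel supplies at most half of the levels that Proposition 2 requires. Uploads must supply the rest (see Appendix E). ∎

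For bounded $\alpha$ and $\kappa\ge I$, Theorems 1 and 2 give the whole trade-off between rounds and contacts in the range $U\ge T$, up to constants.

### D. Optimal Round Complexity

Let $R^*_{\rm S2S}$ and $R^*_{\rm S2A}$ be the fewest rounds used by an $\varepsilon$-accurate algorithm in each mode.

**Theorem 3.** There are absolute constants $C_1,C_2>0$ such that, for every $\alpha$-decomposable $G$, every $k$, and every $\kappa\ge\max\{I,6\}$,

$$\frac{C_1}{\sqrt\alpha}\,\lambda_k(G)\,T\ \le\ R^*_{\rm S2A}\ \le\ R^*_{\rm S2S}\ \le\ C_2\,\lambda_k(G)\,T.$$

The lower bound holds for all $\kappa\ge6$.

*Sketch of Proof:* The upper bound is Theorem 1. For the lower bound, use Theorem 2 with $U=kR$ and split each cluster into about $\alpha$ parts. This divides the factor $\alpha$ evenly between $\Lambda$ and $\Psi$ (see Appendix E). ∎

Thus, for bounded $\alpha$, a fixed clustering is optimal. Broadcasting, adaptive device selection and additional local computation together save at most a constant factor.

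**Remark 2.** The factor $\sqrt\alpha$ cannot be removed from Theorem 3. On a bounded-degree expander, $\lambda_1=\Omega(\sqrt{\log I})$ (see Appendix H), whereas accelerated gossip [2], [3] converges at the rate of one constant factor per $O(\sqrt\kappa)$ rounds.

## IV. Evaluation on Specific Topologies

**Corollary 1.** Let $\kappa\ge\max\{I,6\}$. The following holds in both modes, with constants that depend only on the grid dimension $D$.

| D2D graph | Optimal rounds divided by $T$ | Least $k$ giving $O(T)$ rounds |
|---|---|---|
| No links | $\Theta(1+\sqrt I/k)$ | $\Theta(\sqrt I)$ |
| $N$ equal-size components of diameter at most $\sqrt N$ | $\Theta(1+\sqrt N/k)$ | $\Theta(\sqrt N)$ |
| Path | $\Theta(1+I^{1/4}/k^{3/4})$ | $\Theta(I^{1/3})$ |
| $D$-dimensional grid with equal sides | $\Theta\big(1+(I/k^{D+2})^{1/(2D+2)}\big)$ | $\Theta(I^{1/(D+2)})$ |
| Any connected graph | $O(1+I^{1/4}/k^{3/4})$ | $O(I^{1/3})$ |

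The proof is in Appendix H. The first row agrees with the finite-sum rates of [4]–[6]. The second row is the type of network considered in [1]. It shows that consensus delays of up to $\sqrt N$ rounds have no effect on the order of the complexity.

**Improvement over existing strategies:** Consider a path with $k=1$.

- Accelerated gossip uses on the order of $I\,T$ rounds.
- Optimal finite-sum methods, which use only the server, take on the order of $\sqrt I\,T$ rounds.
- Accelerated gradient descent using both kinds of link also takes on the order of $\sqrt I\,T$ rounds, since a query can reach and return from only $O(t^2)$ devices in $t$ rounds.

`CASA` takes $O(I^{1/4}T)$ rounds. With $k=I^{1/3}$ it takes $O(T)$ rounds, while the best of the three strategies takes on the order of $I^{1/6}T$.

## V. Conclusion

We showed that a clustering problem determines the round complexity of learning over a D2D graph with a sampling server. The characterization holds up to constants on planar and bounded-dimensional networks, and up to $O(\sqrt{\log I})$ on all networks.

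The analysis assumes exact local gradients and a known static graph. It leaves open the exact order on graphs with large $\alpha$, the sharp additive term when $\kappa<I$, and the trade-off when fewer than $T$ contacts are allowed in total.

## Appendix A: Preliminaries

We use two standard inequalities. If $f$ is convex and $\beta$-smooth, then

$$\|\nabla f(u)-\nabla f(x)\|^2\le2\beta\big(f(u)-f(x)-\langle\nabla f(x),u-x\rangle\big).\tag{1}$$

If $v$ is uniform on the unit sphere of an $m$-dimensional subspace and $x$ is fixed, then

$$\Pr\big(|\langle v,x\rangle|>\delta\|x\|\big)\le2e^{-m\delta^2/2}.\tag{2}$$

*Proof of Fact 1.* For general graphs we use ball growing [15]. Pick a remaining device of $X$, and let $B_l$ be the set of remaining devices of $X$ within distance $lr$ of it. The least $l\ge0$ with $|B_{l+1}|\le2|B_l|$ satisfies $2^l\le I$. Keep $B_l$ as a cell, delete $B_{l+1}$, and repeat. The cells have diameter at most $2r\log_2I$, are more than $r$ apart, and contain at least half of $X$.

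For the other two classes we use padded decompositions. For every $r>0$, there is a random partition into parts of diameter at most $\alpha r$ such that each ball of radius $r$ lies inside one part with probability at least $1/2$. Here $\alpha=O(D)$ for doubling dimension $D\ge1$ [16], and $\alpha=O(h)$ for graphs with no $K_h$ minor [17]. In some outcome, at least half of the devices of $X$ have their ball inside one part. Grouping these devices by part gives the cells. ∎

## Appendix B: Proof of Proposition 1

We omit the index $c$. Steps 2 and 4 of Algorithm 1 give

$$W_ty_t=z_t+(W_{t-1}-h)y_{t-1}+hu_t.\tag{3}$$

The coefficients on the right sum to $W_t$. They are nonnegative because $h\le\tau/4$.

Let $l_t(v)=H(x_t)+\langle\nabla H(x_t),v-x_t\rangle$. By smoothness, (3), and $2W_t\ge\tau$,

$$W_tH(y_t)\le l_t(z_t)+(W_{t-1}-h)\,l_t(y_{t-1})+h\,l_t(u_t)+\frac{\varrho\beta}\tau\|z_t-z_{t-1}\|^2.$$

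By convexity, $l_t(y_{t-1})\le H(y_{t-1})$ and $l_t(z_t)\le H(w^*)+\langle\nabla H(x_t),z_t-w^*\rangle$. By definition, $l_t(u_t)=H(u_t)-V_t$. Writing $E_t$ for the bracket in the proposition, we obtain

$$W_tH(y_t)\le(W_{t-1}-h)H(y_{t-1})+hH(u_t)+H(w^*)+E_t.\tag{4}$$

The epoch length $m$ divides $\tau$, and $2m\le\tau$. The definition of the anchors and Jensen's inequality therefore give

$$\sum_{t=1}^\tau u_t=2mw+\sum_{t=1}^{\tau-2m}y_{t-1},\qquad\sum_{t=1}^\tau H(u_t)\le2mH(w)+\sum_{t=1}^{\tau-2m}H(y_{t-1}).$$

Now sum (3) and (4) over $t$, using $W_0=2mh=\tau/2$:

$$W_\tau y_\tau+h\sum_{t=\tau-2m+1}^{\tau}y_{t-1}=\tau w+\sum_{t=1}^\tau z_t=2\tau w^+,$$

$$W_\tau H(y_\tau)+h\sum_{t=\tau-2m+1}^{\tau}H(y_{t-1})\le\tau H(w)+\tau H(w^*)+\sum_{t=1}^\tau E_t.$$

The weights on the left sum to $W_\tau+2mh=2\tau$. By Jensen's inequality, the left side of the last display is at least $2\tau H(w^+)$. ∎

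## Appendix C: Proof of Theorem 1

Let $\bar g_t=\sum_c\nabla H_c(x_{c,t})$ and $\xi_t=g_t-\bar g_t$. Let $\mathbb E_t$ denote expectation given all samples drawn before iteration $t$. Those samples determine $z_{t-1}$, $x_{c,t}$ and $u_{c,t}$, so $\mathbb E_t\xi_t=0$. By independence of the draws, (1), and $b\ge\Psi$,

$$\mathbb E_t\|\xi_t\|^2\le\frac\Psi b\sum_c\frac{\sqrt{\varrho_c}}I\sum_{i\in\mathcal S_c}\|\nabla F_i(x_{c,t})-\nabla F_i(u_{c,t})\|^2\le2\beta\sum_c\sqrt{\varrho_c}\,V_{c,t}.$$

Since $m_c\le2/\sqrt{\varrho_c}$, we have $h_c\ge\tau\sqrt{\varrho_c}/8=2\eta\beta\sqrt{\varrho_c}$. Hence

$$\eta\,\mathbb E_t\|\xi_t\|^2\le\sum_ch_cV_{c,t}.\tag{5}$$

Summing Proposition 1 over the clusters gives

$$2\tau(F(w^+)-F^*)\le\tau(F(w)-F^*)+\sum_t\Big[\langle\bar g_t,z_t-w^*\rangle+\frac\beta\tau\|z_t-z_{t-1}\|^2-\sum_ch_cV_{c,t}\Big].\tag{6}$$

The update of $z_t$ and Young's inequality give

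$$\langle g_t,z_t-w^*\rangle=\frac{\|z_{t-1}-w^*\|^2-\|z_t-w^*\|^2-\|z_t-z_{t-1}\|^2}{2\eta},$$

$$-\langle\xi_t,z_t-w^*\rangle\le-\langle\xi_t,z_{t-1}-w^*\rangle+\eta\|\xi_t\|^2+\frac{\|z_t-z_{t-1}\|^2}{4\eta}.$$

Substitute both into (6). The coefficient of $\|z_t-z_{t-1}\|^2$ is $\beta/\tau-1/(4\eta)<0$. The term $\langle\xi_t,z_{t-1}-w^*\rangle$ has mean zero, and (5) cancels the variance. Conditionally on $w$, strong convexity now yields

$$\mathbb E[F(w^+)-F^*]\le\frac{F(w)-F^*}2+\frac{\|w-w^*\|^2}{4\eta\tau}\le\Big(\frac12+\frac{8\kappa}{\tau^2}\Big)(F(w)-F^*)\le\frac34(F(w)-F^*).$$

Thus $\lceil4\ln(1/\varepsilon)\rceil$ stages are $\varepsilon$-accurate, and Lemma 1 gives the budget. If $\kappa\ge1/\min_c\varrho_c$, then $\Gamma_c\le\Lambda\sqrt\kappa$ and $N\le\Psi\sqrt\kappa$, so the additive terms are absorbed. ∎

## Appendix D: Proof of Proposition 2

The claim is trivial if there are no pairs. Otherwise, write $\pi_a=\pi(A_a)$, $Y=\sum_a\sqrt{\pi_a}$ and $\omega_a=\sqrt{\pi_a}/Y$. Let $Z$ be the maximum of $\sum_a\ell(A_a,A'_a)$ over all schedules within the budget. We must show $Z\ge YT/12$.

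**(Part I) The losses.** Let $\sigma_a=\beta\pi_a/4$. Let $q_a=e^{-\theta_a}\in(0,1)$ solve $\sigma_a(1-q_a)^2=2\mu q_a$. Then $4\sinh^2(\theta_a/2)=8/(\kappa\pi_a)$, so

$$\theta_a\le3/\sqrt{\kappa\pi_a}.\tag{7}$$

Choose $K\ge2$ with $q_a^K\le\varepsilon$ for all $a$. Draw a uniformly random orthonormal system $\{v_{a,j}:1\le j\le K\}$ in $\mathbb R^M$, jointly for all $a$. Let $n$ be the total number of these vectors, and let $\zeta=\varepsilon/(\kappa n)$. Define

$$d_{a,j}=v_{a,j}-v_{a,j+1}\quad(j<K),\qquad d_{a,K}=\sqrt{1-q_a}\,v_{a,K},$$

$$\phi_{a,j}(x)=\tfrac12\big(|\langle d_{a,j},x\rangle|-\zeta\|x\|\big)_+^2.$$

*Link* $0$ of chain $a$ is the function $-\gamma_a\langle v_{a,1},x\rangle$, with $\gamma_a$ chosen in Part II. For $1\le j\le K$, link $j$ is $\sigma_a\phi_{a,j}$. Let $f_a$ be the sum of the even links and $f'_a$ the sum of the odd links. Set

$$F_i(x)=\mu\|x\|^2+\sum_{a:\,i\in A_a}\frac{f_a(x)}{\pi(A_a)}+\sum_{a:\,i\in A'_a}\frac{f'_a(x)}{\pi(A'_a)}.$$

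Then $F=\mu\|x\|^2+\sum_a(f_a+f'_a)$.

We verify Assumption 1. Each $\phi$ is continuously differentiable. Where it is positive, with $\hat x=x/\|x\|$, its Hessian is

$$(\pm d-\zeta\hat x)(\pm d-\zeta\hat x)^\top-\zeta\,\frac{|\langle d,x\rangle|-\zeta\|x\|}{\|x\|}\,(\mathrm{Id}-\hat x\hat x^\top).$$

Since $\|d\|^2\le2$, this matrix lies between $-2\zeta\,\mathrm{Id}$ and $dd^\top+4\zeta\,\mathrm{Id}$. So does the zero Hessian in the region $|\langle d,x\rangle|<\zeta\|x\|$. A line either meets the cone $\langle d,x\rangle^2=\zeta^2\|x\|^2$ in at most two points, or lies inside it, where $\phi=0$. These curvature bounds can therefore be integrated along every line.

Within one $F_i$, the vectors $d_{a,j}$ are pairwise orthogonal, and each $\phi_{a,j}$ has coefficient at most $\beta/4$. Since $\beta n\zeta=\varepsilon\mu$, the curvature of $F_i$ is at least $2\mu-\varepsilon\mu/2\ge\mu$ and at most $2\mu+\beta/2+\varepsilon\mu\le\beta$.

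**(Part II) The optimality gap.** Let $F^\circ$ be the quadratic obtained from $F$ by setting $\zeta=0$. Let $x^\circ$ lie in the span of the $v_{a,j}$, with coordinates $x_{a,j}$ proportional to $q_a^j$ and scaled so that $\sum_jx_{a,j}^2=\omega_a$. Then $\|x^\circ\|=1$.

The equation for $q_a$ makes the derivative of $F^\circ$ at $x^\circ$ vanish along $v_{a,j}$ for $2\le j\le K$. The choice $\gamma_a=(2\mu+\sigma_a(1-q_a))x_{a,1}$ does the same for $j=1$. Thus $x^\circ$ minimizes $F^\circ$.

The value $-F^\circ(x^\circ)$ equals the quadratic part of $F^\circ$ at $x^\circ$, so

$$-F^\circ(x^\circ)=\mu+\mu\sum_a\Big(q_a\sum_{j<K}x_{a,j}^2+\omega_a\frac{q_a^{2K-1}(1+q_a)}{1-q_a^{2K}}\Big)\le3\mu.$$

Next, $0\le\frac12\langle d,x\rangle^2-\phi(x)\le\sqrt2\,\zeta\|x\|^2$ for every link, which gives $0\le F^\circ(x)-F(x)\le\frac{\varepsilon\mu}2\|x\|^2$. The function $F^\circ$ is $2\mu$-strongly convex, and $\|x\|^2\le2\|x-x^\circ\|^2+2$. Hence

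$$F(x)\ge F^\circ(x^\circ)+\frac\mu2\|x-x^\circ\|^2-\varepsilon\mu.$$

Together with $F(0)=0$ and $F^*\le F^\circ(x^\circ)$, this implies

$$F(0)-F^*\le4\mu,\qquad F(x)-F^*\ge\frac\mu2\|x-x^\circ\|^2-\varepsilon\mu.\tag{8}$$

**(Part III) What the algorithm can learn.** Fix the algorithm's random seed. For each of the at most $2^{IR}$ schedules, define a *truncated run* as follows. The algorithm is forced to follow that schedule. A device whose level for pair $a$ is $\ell_a$, after the increment of the current phase, has its queries answered with all links $j>\ell_a$ of chain $a$ removed. We keep the query limit, and we extend the algorithm's rules arbitrarily to histories on which they are undefined.

After the increment, the device does not hold link $\ell_a$, by parity. Its retained links therefore involve only the vectors $v_{a,j}$ with $j\le\ell_a$. Its removed links involve only those with $j>\ell_a$, which we call *hidden* from it.

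By induction over the run, everything a party holds is a function of the vectors that are not hidden from it. Given those vectors, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $M-n$.

Let $\mathcal E$ be the event that, in every truncated run, every query or output $x$ satisfies

$$|\langle v,x\rangle|\le\tfrac\zeta2\|x\|\quad\text{for all $v$ hidden from the party that produced $x$.}$$

If $Q$ bounds the number of queries, then (2) gives

$$\Pr(\mathcal E^c)\le2^{IR+1}(Q+1)\,n\,e^{-(M-n)\zeta^2/8}.$$

Since $Q$ is polynomial in $M$, this is at most $\varepsilon$ for large $M$.

On $\mathcal E$, every removed link has zero value and zero gradient at the query. The truncated answers then equal the true answers. By induction over its steps, the real run coincides with the truncated run for the schedule that the real run produces. This covers adaptively chosen schedules.

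**(Part IV) The error of the output.** Assume $\mathcal E$. Let $\ell_a$ be the server's final levels, and let $\Pi$ project onto the span of the vectors hidden from the server.

If $\|\hat w\|\ge2$, then $\|\hat w-x^\circ\|\ge1\ge\|\Pi x^\circ\|$. Otherwise, $\|\Pi\hat w\|\le\zeta\sqrt n\le\varepsilon/2$. In both cases,

$$\|\hat w-x^\circ\|^2\ge\|\Pi x^\circ\|^2-\varepsilon\ge\sum_a\omega_a\big(q_a^{2\ell_a}-q_a^{2K}\big)-\varepsilon\ge\exp\Big(-\frac{6Z}{\sqrt\kappa\,Y}\Big)-2\varepsilon.$$

The last step uses Jensen's inequality and (7). Averaging over the vectors and the seed gives

$$\mathbb E\|\hat w-x^\circ\|^2\ge\exp\Big(-\frac{6Z}{\sqrt\kappa\,Y}\Big)-3\varepsilon.$$

On the other hand, $\varepsilon$-accuracy and (8) give $\mathbb E\|\hat w-x^\circ\|^2\le10\varepsilon$. The exponential is therefore at most $13\varepsilon\le\sqrt\varepsilon$, which means $Z\ge YT/12$. ∎

## Appendix E: Proofs of Theorems 2 and 3

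**Theorem 2.** First take a single pair with $|A|=\lfloor I/2\rfloor$ and $A'=\mathcal I\setminus A$, so that $\pi(A)\ge1/3$. The largest level grows by at most one per round. Proposition 2 therefore gives $R\ge T/(12\sqrt3)\ge T/21$.

Next, let $t>0$ and $A'=\mathcal I\setminus B(A,t)$. For any schedule, let $U_A$ be the number of contacts inside $B(A,t)$. We claim that

$$\ell(A,A')\le2(R/t+U_A).\tag{9}$$

Trace the server's final level $\ell$ backward through the schedule. This yields a time-respecting path that ends at the server and passes, in order, through devices that created the levels $1,\dots,\ell$. The $\lceil\ell/2\rceil$ odd levels are created in $A$.

After each odd level is created, and before the next odd one is, the path reaches $A'$ or the server. It therefore leaves $B(A,t)$. Its first exit is either an upload from $B(A,t)$ or the end of more than $t$ D2D hops, each taking a round. These stretches of the path occupy disjoint sets of rounds. At most $U_A$ of them are of the first kind and at most $R/t$ of the second, which proves (9).

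Apply Lemma 2 with $L=48R/T$, and put $t_A=L/\sqrt{\pi(A)}$. At most one of the disjoint neighborhoods $B(A,t_A)$ contains more than half of the devices. Discard that set, if it exists. Every remaining set satisfies $|A|\le I/2\le|A'|$, where $A'=\mathcal I\setminus B(A,t_A)$.

Let $Y$ be the sum of $\sqrt{\pi(A)}$ over the remaining sets. Disjointness gives $\sum_AU_A\le U$. Proposition 2 and (9) then yield

$$\frac{YT}{12}\le\frac{2RY}L+2U=\frac{YT}{24}+2U.$$

Thus $Y\le48U/T$. The clustering from Lemma 2 has $\Lambda\le3072\,\alpha R/T$ and $\Psi\le4+284(1+48U/T)$. ∎

**Theorem 3.** The upper bound follows from Theorem 1, and every S2S algorithm is also an S2A algorithm.

For the lower bound, take the clustering from Theorem 2 with $U=kR$. Split each cluster, of size $s$ say, into at most $\lceil\alpha\rceil\le2\alpha$ parts of size at most $\lceil s/\alpha\rceil$. Either the parts are singletons and have diameter zero, or $\lceil s/\alpha\rceil\le2s/\alpha$.

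The new clustering therefore has $\Lambda'\le\Lambda\sqrt{2/\alpha}$. By Cauchy–Schwarz, it has $\Psi'\le\Psi\sqrt{2\alpha}$. Using $R/T\ge1/21$,

$$\lambda_k(G)\le1+C\sqrt{2\alpha}\,\frac RT+C\sqrt{2\alpha}\Big(\frac1k+\frac RT\Big)=O\Big(\sqrt\alpha\,\frac RT\Big).\qquad∎$$

## Appendix F: Proof of Lemma 1

At the start of a stage, the server obtains every $\nabla H_c(w)$. This takes $2N$ contacts and at most $2\lceil N/k\rceil+2\max_c\Gamma_c$ rounds. A cluster with $m_c=\tau/2$ needs no other anchor. Every other cluster has $m_c\ge1/\sqrt{\varrho_c}$.

Allot $P=4\lceil1+\Lambda+3\Psi/k\rceil$ rounds to each iteration. The anchor of epoch $e\ge3$ is known when epoch $e-1$ begins. Divide the $m_cP$ rounds of epoch $e-1$ as follows:

- The server sends the anchor during the first quarter.
- The cluster forms its sum during the middle half. This is long enough because $m_cP/2\ge2m_c\Lambda\ge2\Gamma_c$.
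- The sum is uploaded during the last quarter.

Similarly, the $b$ sampled devices receive their points in the first quarter of their iteration and reply in the last quarter.

Every contact now has a window of admissible rounds. Spread each contact uniformly over its window. The fractional load on any round is at most

$$\sum_{c:\,m_c<\tau/2}\frac4{m_cP}+\frac{4b}P\le\frac{12\Psi}P\le k.$$

By integrality of bipartite matching with capacities, each contact can be assigned to one round of its window, with at most $k$ contacts in any round. The windows do not depend on which devices are sampled, so this assignment can be fixed in advance.

The iterations take $P\tau$ rounds and at most $2b\tau+2\Psi\tau\le6\Psi\tau$ contacts. ∎

## Appendix G: Proof of Lemma 2

**(Part I) The clustering.** Let $s$ range over $1,16,16^2,\dots,s_{\max}$, where $s_{\max}$ is the largest power of $16$ not exceeding $I$. Put

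$$r_s=4L\sqrt{I/s},\qquad\Delta_s=16\alpha r_s.$$

Process the sizes in decreasing order. At size $s$, as long as the unclustered devices contain a set of $s$ devices with diameter at most $\Delta_s$, make that set a cluster. At $s=1$, all remaining devices become singletons.

Each cluster satisfies $\Gamma_c\sqrt{\varrho_c}\le\Delta_s\sqrt{s/I}=64\alpha L$, as required.

Let $N_s$ be the number of clusters of size $s$, and let $X_s$ be their union. Since $\Delta_{16s}=\Delta_s/4$, the stopping rule at size $16s$ implies, for $s<s_{\max}$:

$$\text{every subset of $X_s$ of diameter at most $\Delta_s/4$ has fewer than $16s$ devices.}\tag{10}$$

The clusters of size $s_{\max}$ contribute at most $\sqrt{I/s_{\max}}<4$ to $\Psi$. Split the other sizes into two classes by the parity of $\log_{16}s$, and let $\mathcal P$ be the class that contributes more. Then

$$\Psi\le4+2\sum_{s\in\mathcal P}N_s\sqrt{s/I}.\tag{11}$$

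**(Part II) The separated sets.** Process $s\in\mathcal P$ in decreasing order. At scale $s$ we will construct $n_s$ sets, each with between $s/4$ and $17s$ devices and with diameter at most $2\Delta_s$. Let $n_{>s}$ be the number of sets constructed at larger scales.

First, delete from $X_s$ every device within distance $r_s$ of an earlier set. An earlier set has scale $s'\ge256s$. The devices it deletes therefore form a set of diameter at most

$$2\Delta_{s'}+2r_s\le\Delta_s/8+\Delta_s/8=\Delta_s/4.$$

By (10), at least $sN_s-16s\,n_{>s}$ devices remain.

Next, apply Definition 2 to the remaining devices with $r=r_s$. The cells have diameter at most $\Delta_s/16$, so by (10) each has fewer than $16s$ devices.

Finally, group the cells. Suppose that, for some cluster of size $s$, the unused cells that meet it contain at least $s/4$ devices in total. Choose a minimal collection of these cells with at least $s/4$ devices, add its union to $\mathcal A$, and mark its cells as used. Repeat until no such cluster exists.

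Each union has fewer than $s/4+16s\le17s$ devices. All its cells meet one cluster, so its diameter is at most $\Delta_s+2\Delta_s/16\le2\Delta_s$.

A set of scale $s$ has $L/\sqrt{\pi(A)}\le r_s/2$. Two distinct sets of scales $s\le s'$ are more than $r_s$ apart, and $r_{s'}\le r_s$. Their neighborhoods are therefore disjoint.

**(Part III) Counting.** Every cell meets some cluster of size $s$. When the grouping stops, the unused cells thus contain at most $sN_s/4$ devices. It follows that

$$17s\,n_s\ge\tfrac12(sN_s-16s\,n_{>s})-\tfrac14sN_s,$$

that is, $N_s\le68n_s+32n_{>s}$. Consecutive values of $\sqrt s$ in $\mathcal P$ differ by a factor of $16$, so

$$\sum_{s\in\mathcal P}N_s\sqrt s\le\Big(68+\frac{32}{15}\Big)\sum_{s\in\mathcal P}n_s\sqrt s\le142\sum_{A\in\mathcal A}\sqrt{|A|}.$$

Substituting into (11) completes the proof. ∎

## Appendix H: Proof of Corollary 1 and the Bound in Remark 2

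If the largest cluster has $s$ devices, then $\sqrt{\varrho_c}\ge\varrho_c\sqrt{I/s}$ for every $c$. Hence

$$\Psi\ge\sqrt{I/s}.\tag{12}$$

**Equal components.** Taking the components as clusters gives $\Lambda\le1$ and $\Psi=\sqrt N$, and Theorem 1 gives the upper bound. Conversely, every clustering refines the components, so $\Psi\ge\sqrt N$ by subadditivity of the square root. Theorem 2 then gives $\sqrt N\le C(1+kR/T)$ and $R\ge T/21$, whatever the value of $\alpha$. Thus $R=\Omega((1+\sqrt N/k)T)$. The graph with no links is the case $N=I$.

**Grids and paths.** For fixed $D$, the grid has bounded doubling dimension, so by Theorem 3 it suffices to compute $\lambda_k$. Put $r=(I/k)^{1/(D+1)}$.

Boxes of side at most $\lfloor r\rfloor$ give $O(I/r^D)$ clusters, with

$$\Lambda=O\big(r\sqrt{r^D/I}\big)=O\big(\sqrt{r/k}\big),\qquad\Psi/k=O\big(\sqrt{I/r^D}/k\big)=O\big(\sqrt{r/k}\big).$$

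Conversely, let $s$ be the size of the largest cluster in any clustering. If $s\le r^D$, then (12) gives $\Psi/k\ge\sqrt{r/k}$. If $s>r^D$, that cluster has $\Gamma_c+1\ge s^{1/D}>r$, and so $1+\Lambda\ge(\Gamma_c+1)\sqrt{\varrho_c}\ge\sqrt{r/k}$.

Therefore $\lambda_k=\Theta(1+\sqrt{r/k})$, which is the expression in the table. The path is the case $D=1$.

**Connected graphs.** Let $s=\lfloor\sqrt{I/k}\rfloor$. Cut a depth-first walk around a spanning tree into at most $\lceil2I/s\rceil$ segments of at most $s$ consecutive positions. Assign each device to the first segment that visits it. Each cluster has size and diameter at most $s$, so $\Lambda\le s^{3/2}/\sqrt I$ and $\Psi\le\sqrt{3I/s}$. Hence $\lambda_k=O(1+I^{1/4}/k^{3/4})$.

**Bounded degree.** In a graph of bounded degree, a cluster with at least $\sqrt I$ devices has diameter $\Omega(\log I)$. Every cluster therefore satisfies $\sqrt{\varrho_c}\le\max\{I^{-1/4},O(\Lambda/\log I)\}$. By (12), either $\Psi\ge I^{1/4}$ or $\Lambda\Psi=\Omega(\log I)$. In both cases $\Lambda+\Psi=\Omega(\sqrt{\log I})$, so $\lambda_1=\Omega(\sqrt{\log I})$. ∎
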